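# On the Long-Time Validity of Diffusion Models for Nonconvex SGD: A Generator-Matching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) are widely used to predict how SGD moves between minima and where it settles. Their error bounds, however, either hold on bounded time intervals or require strong convexity. We give an SDE that approximates constant-stepsize SGD for all times, for every smooth loss on a torus of any dimension, under smooth light-tailed gradient noise. Following an idea of Compagnoni et al. (2025), we select the model by matching the discrete generator instead of raising the weak order. The model has drift $-\nabla f$, a bounded diffusion matrix, and *exactly* the stationary law $\mu$ of SGD. At stepsize $\eta$, its weak error in $L^2(\mu)$ is $O(\sqrt\eta)$, uniformly in the number of iterations. Every slow relaxation rate of SGD, however small, is reproduced up to a factor $1+O(\sqrt\eta)$. No convexity, reversibility, or nondegeneracy of critical points is needed. In contrast, the standard first- and second-order SDEs have an error of order one on a one-dimensional double well.

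## 1 Introduction

On a nonconvex loss, SGD with a small constant stepsize $\eta$ passes through three regimes:

1. **Descent.** For about $1/\eta$ iterations, the iterates follow gradient flow.
2. **Transitions.** Over times exponentially large in $1/\eta$, rare sequences of batches carry the iterates between wells.
3. **Equilibrium.** The law of the iterates converges to a stationary law, which determines the preferred minima.

SDE models are often consulted about the last two regimes, but their standard guarantees concern the first (Li et al., 2017, 2019; Hu et al., 2019). Uniform-in-time bounds were obtained under strong convexity by Feng et al. (2020) and Li and Wang (2022), and a recent account lists only that setting (Walton, 2026). This leaves a basic question:

> *Is there an autonomous diffusion, with the gradient drift and noise of size $\sqrt\eta$, that remains accurate for nonconvex SGD at all times?*

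**Why the classic models cannot do it.** Transition rates depend on the whole cumulant generating function of the noise (Kifer, 1990; Azizian et al., 2024). The classic SDEs only use its covariance. Passing from weak order one to weak order two does not repair this (Proposition 4.1).

**Our approach: matching generators in equilibrium.** Compagnoni et al. (2025) met a similar obstacle when studying stepsize stability. They gave up second-order accuracy and matched the model's generator with the discrete generator of the optimizer, applied to the loss. We impose such a matching on *all* test functions, on average over the stationary law. The resulting error contains one derivative of the evolving density and two derivatives of the observable. Both factors turn out to be square-summable over infinite time, so errors do not accumulate. We never have to locate a saddle or compute a transition rate.

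**Contributions.**

1. **Conceptual: a model with the exact equilibrium.** We construct a first-order SDE with the same stationary law as SGD (Theorem 4.2).
2. **Technical: all slow time scales.** The relaxation rates of the two processes agree in *relative* error, prefactors included (Theorem 4.3).
3. **Technical: accuracy for all times.** We answer the question above positively in $L^2(\mu)$, with error $O(\sqrt\eta)$ (Theorem 4.4).
4. **Practical: escape from rare wells.** After polynomially many steps, the model predicts the probability of being in the starting well, however small that well's stationary mass is (Corollary 4.5).

**Table 1.** Diffusion models and their guarantees.

| Reference | Several wells | Error bound for all times | Exact stationary law |
|---|:-:|:-:|:-:|
| Li et al. (2017, 2019); Hu et al. (2019) | ✓ | ✗ | ✗ |
| Compagnoni et al. (2025) | ✓ | ✗ | ✗ |
| Feng et al. (2020); Li and Wang (2022) | ✗ | ✓ | ✗ |
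| Hänggi et al. (1984), for master equations | ✓ | ✗ | ✓ |
| **This work** | ✓ | ✓, in $L^2(\mu)$ | ✓ |

## 2 Related work

**Long-time behavior of SGD.** Large deviation theory describes stationary masses and transition times on the exponential scale (Kifer, 1990; Azizian et al., 2024). Sharp prefactors are known for certain reversible random walks (Bony et al., 2015) and for Langevin diffusions, including singular wells on a torus (Wang and Zhu, 2026). SGD is generally not reversible.

**Diffusion models of jump processes.** It is well known that truncating a master equation to a Fokker–Planck equation gives wrong rare-event statistics (Doering et al., 2005; Zhou and Qian, 2011). Grabert et al. (1983) and Hänggi et al. (1984) proposed building the diffusion coefficient from the stationary solution. The latter compared escape rates asymptotically for bistable systems in one variable. This is the closest earlier work, and our coefficient is a version of their idea. It is also related to Markovian projection (Gyöngy, 1986) and to the one-dimensional steady-state approximations of Braverman et al. (2024).

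**Positioning.** Our contribution is the comparison of the *dynamics*. To our knowledge, it was not known that matching the equilibrium in this way also gives all slow time scales and an all-time error bound, in any dimension and without detailed balance. The proof uses a discrete form of the gradient commutation argument of Bakry and Émery (1985).

## 3 Preliminaries

**Setup.** Let $f$ be a smooth function on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\eta\in(0,1]$. We write SGD as the Markov chain
$$x_{k+1}=x_k+\eta Z_k .$$
Given $x_k=x$, the negative stochastic gradient $Z_k$ has density $\rho(x,\cdot)$, mean $-\nabla f(x)$, and covariance $\Sigma(x)$.

**Noise assumptions.** Throughout, $\rho$ is smooth on $\mathbb T^d\times\mathbb R^d$, and for some $c>0$ and all multi-indices $\alpha,\beta$,
$$|\partial_x^\alpha\partial_z^\beta\rho(x,z)|\le C_{\alpha\beta}\,e^{-c|z|^2},\qquad \rho(x,0)>0 .$$
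The noise may be skewed, anisotropic, and state dependent. Finite Gaussian mixtures with smooth parameters and nondegenerate covariances are examples. Constants $c,C>0$ may depend on $f,\rho,d$, but never on $\eta$ or on time.

**Notation.** By Doeblin's condition, SGD has a unique stationary law $\mu=\mu_\eta$. It has a smooth positive density $m$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Operator norms and adjoints refer to this space. The transition operator and the *discrete generator* are
$$Pv(x)=\int v(x+\eta z)\rho(x,z)\,dz,\qquad Q=P-I .$$

Since SGD is not reversible, we measure relaxation by singular values, following Chatterjee (2023).

**Definition 3.1.** The *relaxation rates* of a generator $T$ on $L^2(\mu)$ are
$$\sigma_j(T)=\inf_{\substack{V\subset\operatorname{dom}T\\ \dim V=j+1}}\ \sup_{v\in V\setminus\{0\}}\frac{\|Tv\|}{\|v\|},\qquad j\ge1 .$$

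For a reversible process these are the min–max eigenvalues of $-T$, and $\sigma_1$ is the spectral gap.

**Classic SDEs.** Consider the family
$$dX_t=\big(-\nabla f+\alpha\eta\,\nabla^2f\,\nabla f\big)(X_t)\,dt+\sqrt{\eta\,\Sigma(X_t)}\,dW_t. \tag{1}$$
The values $\alpha=0$ and $\alpha=-\frac12$ give the first- and second-order models of Li et al. (2017). The value $\alpha=\frac12$ gives the model of Compagnoni et al. (2025).

## 4 Theoretical Results

We first show that the models (1) fail at long times. We then derive our model and state its guarantees. All proofs are in the appendices.

### 4.1 On the Long-Time Failure of Classic Models

The following example is an explicit instance of the known large deviation mismatch.

**Proposition 4.1.** Let $d=1$ and $f(x)=\sin^2x$. Let the gradient noise be $(R+N)/\sqrt2$, where $R$ is a uniform random sign and $N$ is an independent standard Gaussian. The well $U=(-\frac\pi2,\frac\pi2)$ has $\mu(U)=\frac12$. Start SGD and (1) from $\mu(\cdot\mid U)$. Then, for every $\alpha\in\mathbb R$,
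$$\liminf_{\eta\to0}\ \sup_{k\ge0}\big|\mathbb E\cos x_k-\mathbb E\cos X_{k\eta}\big|>0 .$$

**Takeaways.** The failure occurs with symmetric additive noise, a smooth observable, and an initial law bounded by $2\mu$. No choice of the curvature coefficient removes it.

### 4.2 A New Model

**A linear sanity check.** Suppose for a moment that $x\in\mathbb R$, that $f'>0$ is constant, and that the steps $Z_k$ are i.i.d. Let $\theta>0$ solve $\mathbb Ee^{\theta Z}=1$. Then $e^{\theta x_k/\eta}$ is a martingale, and it governs the probability of climbing the slope.

For the diffusion $dX_t=-f'dt+\sqrt{\eta A}\,dW_t$, the same function gives a martingale exactly when $A=2f'/\theta$. This equals $\Sigma$ for Gaussian noise, but not in general. The diffusion coefficient is therefore the quantity to adjust.

**The ansatz.** We look for a model
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{\eta\,A(X_t)}\,dW_t. \tag{2}$$
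With time counted in iterations, its generator and semigroup are
$$\mathcal Lv=-\eta\,\nabla f\cdot\nabla v+\tfrac{\eta^2}2A:\nabla^2v,\qquad S_tv(x)=\mathbb E_x\,v(X_{\eta t}).$$
Taylor's formula with its exact remainder gives
$$Qv(x)=-\eta\,\nabla f(x)\cdot\nabla v(x)+\eta^2\int_0^1(1-s)\int z^\top\nabla^2v(x+s\eta z)\,z\;\rho(x,z)\,dz\,ds. \tag{3}$$
We ask that $\int\mathcal Lv\,d\mu=\int Qv\,d\mu$ for every smooth $v$. Collecting the coefficient of $\nabla^2v$ at each point leads to
$$\boxed{A(x)=\frac2{m(x)}\int_0^1(1-s)\int zz^\top\,\rho(x-s\eta z,z)\,m(x-s\eta z)\,dz\,ds.} \tag{4}$$

In the linear example, inserting the stationary profile $m=e^{-\theta x/\eta}$ gives $A=2f'/\theta$, as required. If the shifts in (4) are ignored, one gets $A=\Sigma+\nabla f\nabla f^\top$. Itô's formula then produces the term $+\frac\eta2\nabla f^\top\nabla^2f\,\nabla f$ in the loss drift, which is the correction found by Compagnoni et al. (2025).

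From now on, $X$ denotes the solution of (2) with the coefficient (4).

**Theorem 4.2 (Exact equilibrium).** The matrix field $A$ is smooth, and $cI\preceq A\preceq CI$. The stationary law of $X$ is $\mu$. Moreover, for every $T>0$ and smooth $g$,
$$\sup_x\ \max_{k\le T/\eta}|P^kg(x)-S_kg(x)|\le C_{T,g}\,\eta .$$

### 4.3 Long-Time Guarantees

**Theorem 4.3 (Relaxation rates).** For all $\lambda\in(0,1]$,
$$\big\|\lambda(\lambda-Q)^{-1}-\lambda(\lambda-\mathcal L)^{-1}\big\|\le C\big(\sqrt\eta+\lambda^{1/4}\big). \tag{5}$$
Put $\varepsilon_j=\sqrt\eta+\sigma_j(Q)^{1/4}$. There are constants $c,C$, independent of $j$, such that whenever $\varepsilon_j\le c$,
$$\left|\frac{\sigma_j(\mathcal L)}{\sigma_j(Q)}-1\right|\le C\varepsilon_j .$$

**Takeaways.** **(i)** Every rate below $\eta^2$ is matched up to a factor $1+O(\sqrt\eta)$. For exponentially small rates, both the exponent and the prefactor are correct. **(ii)** The critical set of $f$ is arbitrary and may contain manifolds of minima. **(iii)** The proof does not use that the mean step is a gradient, so the theorem also covers general stochastic approximation under our noise assumptions.

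**Theorem 4.4 (Uniform-in-time approximation).** For every smooth $g$,
$$\sup_{k\ge0}\|P^kg-S_kg\|\le C\sqrt\eta\,\|g\|_{C^2}. \tag{6}$$
After polynomially many steps, no regularity of the observable is needed:
$$\sup_{k\ge\eta^{-8}}\|P^k-S_k\|\le C\sqrt\eta. \tag{7}$$

The Cauchy–Schwarz inequality turns these bounds into statements about the iterates.

**Corollary 4.5.** If $x_0$ and $X_0$ have a common law $\nu\ll\mu$, then
$$\sup_{k\ge0}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|\le C\sqrt\eta\,\|g\|_{C^2}\,\|d\nu/d\mu\| .$$
If $\nu=\mu(\cdot\mid U)$ for a Borel set $U$ of positive mass, then for every Borel set $U'$,
$$\sup_{k\ge\eta^{-8}}\big|\mathbb P(x_k\in U')-\mathbb P(X_{k\eta}\in U')\big|\le C\sqrt{\eta\,\mu(U')/\mu(U)} .$$

**Takeaways.** **(i)** In the setting of Proposition 4.1, our model has error $O(\sqrt\eta)$ at all times. **(ii)** For $U'=U$, the second bound does not depend on $\mu(U)$. It therefore covers escape from a shallow well, or from a group of wells, of exponentially small mass.

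## 5 Conclusion

**Contribution.** Nonconvex SGD admits an autonomous diffusion model that is valid for all times in $L^2(\mu)$. The model keeps the gradient drift and changes only the diffusion matrix. It is of first order on finite horizons, yet it captures the equilibrium and the slow time scales that the second-order model misses.

**Limitations.** The coefficient (4) depends on the stationary density, so it is not a local formula. We work on a torus with smooth light-tailed noise, which excludes purely discrete batch noise. The constants depend on the dimension, and we do not claim that $\sqrt\eta$ or $\eta^{-8}$ is optimal. Under strong convexity, the known uniform bounds have higher order.

Our long-time bounds are not pointwise in the initial condition. In particular, for a start in an exponentially rare well, they control the escape but not the choice among several much heavier destinations. From an arbitrary point, we prove only the finite-horizon bound of Theorem 4.2.

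## Appendix A: Theoretical Framework

We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. Put $D=\eta\nabla$ and $b=-\nabla f$, so that
$$\mathcal L=b\cdot D+\tfrac12A:D^2 .$$
The symbol $\omega(z)$ denotes a function $Ce^{-c|z|^2}$ whose constants may change between lines. By compactness, there are $r,c_0>0$ with $\rho(x,z)\ge c_0$ for all $x$ and $|z|\le r$.

### A.1 The stationary density

**Lemma A.1.** For all $x,z$, we have $m(x+\eta z)\le Ce^{C|z|}m(x)$ and $|Dm(x)|\le Cm(x)$.

*Proof.* Stationarity reads
$$m(y)=\eta^{-d}\int_{\mathbb R^d}\rho\Big(x,\frac{y-x}\eta\Big)m(x)\,dx=\int\rho(y-\eta z,z)\,m(y-\eta z)\,dz. \tag{8}$$
Let $M(x)=\int_{|z|\le r/2}m(x+\eta z)\,dz$. By (8),
$$m(y)\ge c_0M(x)\qquad\text{whenever }|y-x|\le\eta r/2. \tag{9}$$
If $|x'-x|\le\eta r/2$, the balls of radius $\eta r/2$ around $x$ and $x'$ share a fixed fraction of their volume. Integrating (9) over their intersection gives $M(x')\ge cM(x)$. Chaining this bound along a segment gives $M(x+\eta z)\le Ce^{C|z|}M(x)$.

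Now cover $\mathbb R^d$ by balls of radius $r/2$ centered on a lattice. Gaussian decay dominates exponential growth, so
$$\int\omega(z)\,m(x-\eta z)\,dz\le CM(x).$$
Differentiating the first integral in (8) shows that $Dm$ is given by the second one with $\nabla_z\rho$ in place of $\rho$. Hence $m+|Dm|\le CM$. Since $M\le m/c_0$ by (9), both claims follow. ∎

A change of variables, and then integration along a segment, give
$$\|v(\cdot+\eta z)\|\le Ce^{C|z|}\|v\|,\qquad \|v(\cdot+\eta z)-v\|\le Ce^{C|z|}\|Dv\|. \tag{10}$$
In particular, (3) implies
$$\|Qv-b\cdot Dv\|\le C\|D^2v\|. \tag{11}$$

### A.2 The matching error

**Lemma A.2.** For smooth $u,v$,
$$|\langle u,(Q-\mathcal L)v\rangle|\le C\,\|Du\|\,\|D^2v\| .$$

*Proof.* Insert (4) into $\frac12\int u(y)\,A(y):D^2v(y)\,m(y)\,dy$ and substitute $y=x+s\eta z$. Comparing with (3) gives the identity
$$\langle u,(Q-\mathcal L)v\rangle=\int_0^1(1-s)\iint\big[u(x)-u(x+s\eta z)\big]\,z^\top D^2v(x+s\eta z)\,z\;\rho(x,z)\,m(x)\,dx\,dz\,ds .$$
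Bound $\rho$ by $\omega$, apply Cauchy–Schwarz in $x$, and use (10). ∎

**Proof of Theorem 4.2.** Smoothness follows by differentiating (4) under the integral. Lemma A.1 gives $A\preceq CI$ and
$$|D(mA)|\le Cm. \tag{12}$$
For $|z|\le r$, we have $\rho\ge c_0$ and $m(x-s\eta z)\ge c\,m(x)$. Restricting the integral in (4) to this ball gives $A\succeq cI$.

Lemma A.2 with $u=1$ shows that $\int\mathcal Lv\,d\mu=\int Qv\,d\mu=0$ for all smooth $v$. Since $S_t$ preserves smoothness, $\mu$ is stationary. It is the only stationary law, by ellipticity.

For the last claim, let $G_t$ be $g$ composed with the time-$t$ gradient flow. Then $\partial_tG=b\cdot\nabla G$, and the derivatives of $G$ are bounded for $t\le T$. Itô's formula and $A\preceq CI$ give $\|S_kg-G_{k\eta}\|_\infty\le C_{T,g}\eta$. Taylor's formula gives $\|PG_t-G_{t+\eta}\|_\infty\le C_{T,g}\eta^2$. Summing over the steps gives $\|P^kg-G_{k\eta}\|_\infty\le C_{T,g}\eta$. ∎

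### A.3 Energy estimates for the diffusion

**Lemma A.3.** For smooth $u,q$,
$$c\|Du\|^2\le-\langle u,\mathcal L^*u\rangle,\qquad |\langle\mathcal L^*u,q\rangle|\le C\|Du\|\big(\|q\|+\|Dq\|\big). \tag{13}$$
If $\varphi$ is smooth, $\|\varphi\|=1$, and $u_t=S_t^*\varphi$, then
$$\int_0^\infty\|Du_t\|^2dt\le C,\qquad \|Du_t\|\le Ct^{-1/4}\quad(t\ge1). \tag{14}$$

*Proof.* Write
$$\mathcal Lv=\frac1{2m}D\cdot(mA\,Dv)+\beta\cdot Dv,\qquad \beta=b-\frac{D\cdot(mA)}{2m}.$$
The field $\beta$ is bounded by (12), and stationarity gives $D\cdot(m\beta)=0$. Thus $\mathcal L^*$ is the same elliptic operator with $-\beta$ in place of $\beta$. Integration by parts gives (13). Then $\frac d{dt}\|u_t\|^2\le-c\|Du_t\|^2$, which gives the first bound in (14).

For the second, put $q_s=\mathcal L^*u_s$ and $I_t=\int_0^ts\|q_s\|^2ds$. The function $q_s$ solves the same equation as $u_s$, so $\frac d{ds}\|q_s\|^2\le-c\|Dq_s\|^2$. Multiplying by $s^2$ and integrating gives
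$$t^2\|q_t\|^2+c\int_0^ts^2\|Dq_s\|^2ds\le2I_t .$$
By (13), $\|q_s\|^2\le C\|Du_s\|(\|q_s\|+\|Dq_s\|)$. Multiply by $s$, integrate, and use Cauchy–Schwarz to get $I_t\le C(\sqrt t+1)\sqrt{I_t}$.

For $t\ge1$, it follows that $I_t\le Ct$ and $\|q_t\|\le Ct^{-1/2}$. Finally, $c\|Du_t\|^2\le\|u_t\|\|q_t\|\le Ct^{-1/2}$. ∎

### A.4 Energy estimates for SGD

For scalar or vector-valued $v$, define
$$\mathcal E(v)=\|v\|^2-\|Pv\|^2=\int\big(P|v|^2-|Pv|^2\big)\,d\mu .$$
Differentiating $Pv$ gives the commutation relation
$$DPv=PDv+\eta Kv,\qquad Kv(x)=\int\nabla_x\rho(x,z)\,v(x+\eta z)\,dz. \tag{15}$$

**Lemma A.4.** For $v\in L^2(\mu)$,
$$\|Qv\|+\|DPv\|+\|D^2Pv\|+\|Kv\|+\|DKv\|\le C\,\mathcal E(v)^{1/2}. \tag{16}$$
For smooth $v$, we also have $\mathcal E(v)+\|Q^*v\|^2\le C\|Dv\|^2$.

*Proof.* Let $N(z)=\|v(\cdot+\eta z)-v\|$. Writing the variance with two independent copies gives
$$\mathcal E(v)=\frac12\iiint|v(x+\eta z)-v(x+\eta z')|^2\rho(x,z)\rho(x,z')\,m(x)\,dz\,dz'\,dx .$$
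Restrict to $|z|,|z'|\le r$ and use Lemma A.1. This yields
$$\mathcal E(v)\ge c\iint_{|z|,|z'|\le r}N(z-z')^2\,dz\,dz'\ge c\int_{|z|\le r}N(z)^2\,dz .$$
For an integer $n\ge1$, telescoping and (10) give $N(nz)\le Cne^{Cn|z|}N(z)$. Hence $\int_{|z|\le nr}N^2\le Ce^{Cn}\mathcal E(v)$. Summing over shells and applying Cauchy–Schwarz gives
$$\int\omega(z)N(z)\,dz\le C\,\mathcal E(v)^{1/2}.$$
This bounds $\|Qv\|$.

Each of the other four operators in (16) has the form $v\mapsto\int\kappa(x,z)v(x+\eta z)\,dz$ with $|\kappa|\le\omega$. Indeed, applying $D$ replaces a kernel $\kappa$ by $(\eta\nabla_x-\nabla_z)\kappa$. Each of them also annihilates constants, so we may replace $v(x+\eta z)$ by $v(x+\eta z)-v(x)$. The same bound applies, which proves (16).

Finally, let $(x_0,x_1)$ be a stationary step. Then $\mathcal E(v)=\mathbb E\operatorname{Var}(v(x_1)\mid x_0)$ and $Q^*v(x_1)=\mathbb E[v(x_0)-v(x_1)\mid x_1]$. So both $\mathcal E(v)$ and $\|Q^*v\|^2$ are at most $\mathbb E|v(x_1)-v(x_0)|^2$. By (10), this is at most $C\|Dv\|^2$. ∎

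The next lemma supplies the small factor in our bounds.

**Lemma A.5.** For smooth $v$,
$$c\,\|D^2Pv\|^2\le\|Dv\|^2-\|DPv\|^2+C\eta\,\mathcal E(v).$$

*Proof.* By (15), $D^2Pv=DP(Dv)+\eta DKv$. Therefore (16) gives
$$\|D^2Pv\|^2\le C\,\mathcal E(Dv)+C\eta^2\mathcal E(v).$$
Again by (15) and (16),
$$\|PDv\|^2\ge\|DPv\|^2-2\eta\|DPv\|\|Kv\|\ge\|DPv\|^2-C\eta\,\mathcal E(v).$$
Insert this into $\mathcal E(Dv)=\|Dv\|^2-\|PDv\|^2$. ∎

## Appendix B: Proofs of the Long-Time Results

### B.1 Proof of Theorem 4.3

**Step 1: Resolvents.** Let $\|g\|=\|\varphi\|=1$, with $\varphi$ smooth. Put
$$v=\lambda(\lambda-Q)^{-1}g,\qquad u=\lambda(\lambda-\mathcal L^*)^{-1}\varphi .$$
Both have norm at most one, and $u$ is smooth. By (13),
$$c\|Du\|^2\le\lambda\langle u,\varphi-u\rangle\le\lambda .$$
Since $Qv=\lambda(v-g)$, we have $\|QPv\|\le\|Qv\|\le2\lambda$. The elementary inequality $\|a\|^2-\|a'\|^2\le2\|a\|\|a-a'\|$ then gives $\mathcal E(v)\le4\lambda$ and $\mathcal E(Pv)\le4\lambda$.

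Apply Lemma A.5 to the smooth function $Pv$. The same elementary inequality and (16) give
$$c\|D^2P^2v\|^2\le2\|DPv\|\,\|DPQv\|+C\eta\lambda\le C\big(\lambda^{3/2}+\eta\lambda\big). \tag{17}$$
From $(\lambda-\mathcal L^*)u=\lambda\varphi$ and $(\lambda-Q)P^2v=\lambda P^2g$, we obtain
$$\langle\varphi,P^2v\rangle-\langle u,P^2g\rangle=\lambda^{-1}\langle u,(Q-\mathcal L)P^2v\rangle .$$
By Lemma A.2 and (17), the right side has absolute value at most $C(\lambda^{1/4}+\sqrt\eta)$.

It remains to remove $P^2$. We have $\|P^2v-v\|\le4\lambda$. By Lemma A.4,
$$|\langle u,P^2g-g\rangle|\le2\|Q^*u\|\le C\sqrt\lambda .$$
Since $\langle u,g\rangle=\langle\varphi,\lambda(\lambda-\mathcal L)^{-1}g\rangle$, this proves (5).

**Step 2: Singular values.** For $T\in\{Q,\mathcal L\}$, put
$$R_T=\lambda(\lambda-T)^{-1},\qquad M_T=R_T^*R_T+(I-R_T)^*(I-R_T).$$
Then $\|R_T\|\le1$ and $M_T\succeq\frac12I$. Every element of $\operatorname{dom}T$ is $v=R_Th$ for a unique $h$, and
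$$\|v\|^2+\lambda^{-2}\|Tv\|^2=\langle h,M_Th\rangle .$$
Minimizing this quadratic form minus $2\langle g,v\rangle$, first over $v$ and then over $h$, shows that
$$\big(I+\lambda^{-2}T^*T\big)^{-1}=R_TM_T^{-1}R_T^* .$$
The right side is a Lipschitz function of the contraction $R_T$, with a universal constant. The max–min values of the left side are $(1+\sigma_j(T)^2/\lambda^2)^{-1}$, and max–min values are $1$-Lipschitz in operator norm.

The operator $P$ is compact and fixes only constants, so $\sigma_j(Q)>0$. Choosing $\lambda=\sigma_j(Q)$ in (5) gives
$$\left|\frac1{1+\sigma_j(\mathcal L)^2/\sigma_j(Q)^2}-\frac12\right|\le C\varepsilon_j .$$
For small $\varepsilon_j$, this implies the claim. ∎

### B.2 Proof of Theorem 4.4

Fix a smooth $g$. Put $v_j=P^jg$ and $w_j=Qv_j$, so that $w_{j+1}=Pw_j$. Define
$$\mathsf H=\sum_{j\ge0}\|D^2v_j\|^2,\qquad \mathsf W=\sum_{j\ge0}\|w_j\|^2,\qquad \mathsf B=\sum_{j\ge1}\big\||b|\,w_j\big\|^2 .$$

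**Step 1: Spatial derivatives.** Telescoping gives $\sum_j\mathcal E(v_j)\le\|g\|^2$. By (16),
$$\mathsf W+\sum_{j\ge1}\big(\|Dv_j\|^2+\|D^2v_j\|^2\big)\le C\|g\|^2. \tag{18}$$
Summing Lemma A.5 along the orbit gives
$$\mathsf H\le C\big(\|D^2g\|^2+\|Dg\|^2+\eta\|g\|^2\big). \tag{19}$$

**Step 2: Time increments.** Here we use that $b$ is a gradient. Let $F=(\max f-f)/\eta$, so that $0\le F\le C/\eta$. For a stationary step $x_1=x_0+\eta Z$, put
$$\Delta=F(x_1)-F(x_0)=b(x_0)\cdot Z+O(\eta|Z|^2).$$
Then
$$\mathbb E[\Delta\mid x_0]\ge|b(x_0)|^2-C\eta,\qquad \mathbb E[\Delta^2\mid x_0]\le C\big(|b(x_0)|^2+\eta^2\big). \tag{20}$$
Since $\mathbb E\Delta=0$, we obtain in particular
$$\|\nabla f\|^2\le C\eta. \tag{21}$$

Write $w_j(x_1)=y+\zeta$ with $y=w_{j+1}(x_0)$. Then $\mathbb E[\zeta\mid x_0]=0$ and $\mathbb E\zeta^2=\mathcal E(w_j)$. Because $\mathbb E[F(x_0)y\zeta]=0$,
$$\langle F,w_j^2\rangle-\langle F,w_{j+1}^2\rangle=\mathbb E[\Delta\,y^2]+2\,\mathbb E[\Delta\,y\,\zeta]+\mathbb E[F(x_1)\zeta^2].$$
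The last term is nonnegative. By (20) and Young's inequality, the right side is at least
$$\tfrac12\big\||b|\,w_{j+1}\big\|^2-C\eta\|w_{j+1}\|^2-C\,\mathcal E(w_j).$$
Sum over $j$, using $\sum_j\mathcal E(w_j)\le\|w_0\|^2$ and $0\le F\le C/\eta$. This gives
$$\mathsf B\le C\big(\eta^{-1}\|w_0\|^2+\eta\,\mathsf W\big). \tag{22}$$

On the other hand, (11) gives
$$\|w_j\|^2\le\big\||b|\,w_j\big\|\,\|Dv_j\|+C\|w_j\|\,\|D^2v_j\| .$$
Summing over $j\ge1$ and using (18) and (22), we find
$$\mathsf W\le\|w_0\|^2+C\big(\eta^{-1/2}\|w_0\|+\sqrt{\eta\mathsf W}\big)\|g\|+C\sqrt{\mathsf W\,\mathsf H}.$$
The sum $\mathsf W$ is finite by (18). Young's inequality therefore yields
$$\mathsf W\le C\big(\eta^{-2}\|Qg\|^2+\eta\|g\|^2+\mathsf H\big). \tag{23}$$

**Step 3: Comparing the evolutions.** Let $\varphi$ be smooth with $\|\varphi\|=1$, and let $u_t=S_t^*\varphi$. Define $V_t=v_j+(t-j)w_j$ for $t\in[j,j+1]$. In the interior of this interval,
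$$\frac d{dt}\langle u_{k-t},V_t\rangle=\langle u_{k-t},(Q-\mathcal L)v_j\rangle-(t-j)\langle\mathcal L^*u_{k-t},w_j\rangle .$$
By Lemma A.2 and (13), the absolute value of the right side is at most
$$C\|Du_{k-t}\|\big(\|D^2v_j\|+\|w_j\|+\|Dw_j\|\big).$$
Lemma A.4 gives $\|Dw_0\|\le C\|Dg\|$, and $\|Dw_j\|\le C\|w_{j-1}\|$ for $j\ge1$.

Integrate over $[0,k]$ and apply Cauchy–Schwarz with (14):
$$|\langle\varphi,P^kg-S_kg\rangle|\le C\big(\mathsf H+\mathsf W+\|Dg\|^2\big)^{1/2}.$$
Together with (19) and (23), this gives
$$\sup_{k\ge0}\|P^kg-S_kg\|\le C\big(\sqrt\eta\,\|g\|+\eta^{-1}\|Qg\|+\|Dg\|+\|D^2g\|\big). \tag{24}$$
By (11) and (21), $\|Qg\|\le C\eta^{3/2}\|g\|_{C^2}$. Also $\|Dg\|+\|D^2g\|\le C\eta\|g\|_{C^2}$. This proves (6).

**Step 4: The operator norm.** By density, it suffices to consider smooth $g$ with $\|g\|=1$. Let $J=\lceil\eta^{-3/2}\rceil$ and decompose
$$g=\bar g-Qh,\qquad \bar g=\frac1J\sum_{j=1}^Jv_j,\qquad h=\sum_{j=0}^{J-1}\Big(1-\frac jJ\Big)v_j .$$
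We have $\|\bar g\|\le1$, $\|Q\bar g\|\le2/J$, and $\|h\|\le J$. By (18) and convexity of the squared norm, $\|D\bar g\|^2+\|D^2\bar g\|^2\le C/J$. Hence (24) gives
$$\sup_{k\ge0}\|(P^k-S_k)\bar g\|\le C\sqrt\eta .$$

For every initial function, $\|w_j\|$ is nonincreasing in $j$. So (18) implies $\|P^kQ\|\le Ck^{-1/2}$. Lemma A.4 and (14) give $\|S_kQ\|=\|Q^*S_k^*\|\le Ck^{-1/4}$. Therefore, for $k\ge1$,
$$\|P^k-S_k\|\le C\big(\sqrt\eta+\eta^{-3/2}k^{-1/4}\big).$$
For $k\ge\eta^{-8}$, this is (7). ∎

## Appendix C: Proof of Proposition 4.1

The chain commutes with the shift by $\pi$. Uniqueness of $\mu$ therefore gives $\mu(U)=\frac12$.

**Step 1: The initial law concentrates at the minimum.** By (21), every weak limit of $\mu$ as $\eta\to0$ is supported on critical points. Let $v=\zeta(f)$, where $\zeta$ is smooth, nondecreasing, constant near $0$, and of slope one near $1$. Taylor's formula gives
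$$0=\int Qv\,d\mu=-\eta\int\zeta'(f)f'^2\,d\mu+\frac{\eta^2}2\int v''\,(1+f'^2)\,d\mu+O(\eta^3).$$
Thus $\int v''(1+f'^2)\,d\mu\ge-C\eta$. The integrand equals $0$ at the minima and $-2$ at the maxima, so no limit charges the maxima. Hence $\mu(f>\delta)\to0$ for every $\delta>0$.

**Step 2: SGD stays in its well.** The cumulant generating function of the noise satisfies
$$\Lambda(p)=\frac{p^2}4+\log\cosh\frac p{\sqrt2}<\frac{p^2}2\qquad(p\ne0).$$
Let $\chi\ge0$ be a nonzero smooth function with compact support in $(\frac13,\frac23)$. Define $\psi$ by $\psi(0)=0$ and $\psi'=2+\epsilon\chi$. For a sufficiently small fixed $\epsilon>0$, the function
$$H=\Lambda\big(\psi'(f)f'\big)-\psi'(f)f'^2$$
is negative wherever $f'\ne0$. Indeed, this holds for $\epsilon=0$, and $f'$ is bounded away from zero on the support of $\chi(f)$.

Put $\kappa=\epsilon\int\chi$, fix $0<\delta<\min(\frac13,\frac\kappa8)$, and let $V=e^{\psi(f)/\eta}$. By Taylor's formula and the Gaussian tails, $PV/V\to e^H$ uniformly as $\eta\to0$. For small $\eta$, it follows that $PV\le V$ on $\{\delta\le f\le1-\delta\}$, and $PV\le2e^{2\delta/\eta}$ on $\{f\le\delta\}$.

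Let $\tau$ be the first time at which $f(x_k)\ge1-\delta$. If $f(x_0)\le\delta$, then $\mathbb EV(x_{k\wedge\tau})\le(1+2k)e^{2\delta/\eta}$. Since $\psi(1-\delta)=2-2\delta+\kappa$, Markov's inequality gives
$$\mathbb P(\tau\le k)\le(1+2k)\,e^{-(2+\kappa-4\delta)/\eta}.$$
This tends to zero for $k=k_\eta:=\lceil e^{(2+\kappa/2)/\eta}\rceil$.

Leaving $U$ before time $\tau$ requires a jump across a component of $\{f\ge1-\delta\}$. The probability of such a jump within $k_\eta$ steps is at most $Ck_\eta e^{-c/\eta^2}$, which also tends to zero. On $U\cap\{f<1-\delta\}$ we have $\cos x\ge\sqrt\delta$. Together with Step 1, this gives
$$\liminf_{\eta\to0}\mathbb E\cos x_{k_\eta}\ge\sqrt\delta .$$

**Step 3: The classic models have already mixed.** Here $\Sigma=1$, so (1) is reversible with density proportional to $\exp(-2f/\eta+\alpha f'^2)$. The ratio of the maximum to the minimum of this density is at most $C_\alpha e^{2/\eta}$. Changing a measure by a bounded density worsens its Poincaré constant by at most that ratio (the perturbation argument of Holley and Stroock, 1987). Comparison with the uniform law on the circle therefore gives a spectral gap of at least $c_\alpha\eta e^{-2/\eta}$.

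By (8), $m\le C/\eta$. The initial $\chi^2$-divergence from the stationary law of (1) is thus at most $e^{C_\alpha/\eta}$. At time $\eta k_\eta$, it is at most
$$\exp\big(C_\alpha/\eta-c_\alpha\eta^2e^{\kappa/(2\eta)}\big)\longrightarrow0 .$$
That stationary law is invariant under the shift by $\pi$, so the cosine has mean zero under it. Hence $\mathbb E\cos X_{\eta k_\eta}\to0$ for the model (1). Comparing with Step 2 proves the proposition. ∎
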